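\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\QF}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\tn}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Arbitrarily weak interactions can reverse\\ the mean field control hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Boltzmann--Bellman control of Albi, Choi, Fornasier and Kalise steers a large population by averaging the optimal feedback of two agents. Its quasi-optimality was observed numerically and left as an open problem. We show that it fails in general, already for deterministic dynamics on the line with quadratic costs. Given $\e$ and $M$, we construct one smooth interaction kernel, bounded by $\e$, under which this control freezes every initial density on $[-1,1]$ of total variation at most $M$, up to an error $\e$ and outside a final time interval of fixed length. Its cost exceeds the optimum by a factor growing at least linearly with the horizon, while for long horizons the instantaneous control is optimal up to a factor $1+10\e$. We also find the exact regularity that restores quasi-optimality. Among smooth kernels that are constant outside a square, it holds uniformly for all those with sufficiently small $C^\omega$ norm if and only if $\int_0^1\sqrt{\omega(r)}\,dr/r<\infty$.
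\end{abstract}

\section{Introduction}

An optimal policy for a large population of interacting agents is expensive to compute, even after passing to the mean field limit \cite{BFY,FS}. An optimal policy for two agents is much cheaper. Kinetic control methods exploit this difference: they solve a two-agent problem and apply the result to randomly chosen pairs. In this paper we ask how much can be lost in this way.

We consider the model of \cite{ACFK} on the line, without noise, with target $0$ and unit quadratic penalization. The distribution $\mu$ of the agents obeys
\begin{equation}\label{mf}
\pa_t\mu+\pa_x\big((\QF[\mu]+f)\mu\big)=0,\qquad \QF[\mu](x)=\int P(x,y)(y-x)\,\mu(dy),
\end{equation}
and the control $f$ has the cost
\begin{equation}\label{cost}
J=\frac12\int_0^T\!\!\int(x^2+f^2)\,\mu_t(dx)\,dt .
\end{equation}
The associated binary problem, for $z=(x,y)$ and a horizon $\tau$, is
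\begin{equation}\label{bin}
\min_u\ \frac12\int_0^\tau(|z|^2+|u|^2)\,dt,\qquad \dot z=cF(z)+u,\qquad
F(x,y)=\begin{pmatrix}P(x,y)(y-x)\\ P(y,x)(x-y)\end{pmatrix}.
\end{equation}
Both $c=1/2$ and $c=1$ occur in \cite[Section 4.1]{ACFK}, and our results hold for either choice. Let $K(x,y,t)$ be the first component of the optimal $u(0)$, for the initial state $(x,y)$ and the horizon $T-t$. The quasi-invariant limit of the Boltzmann equation with this binary feedback is \eqref{mf} with
\begin{equation}\label{fh}
f(x,t)=\int K(x,y,t)\,\mu_t(dy).
\end{equation}
This is the Boltzmann--Bellman, or \emph{finite horizon}, control (FH). Albi, Choi, Fornasier and Kalise place it between the \emph{instantaneous control} (IC) of \cite{AHP}, which here is $f=-x$, and the mean field \emph{optimal control} (OC). In their experiments $J_{IC}>J_{FH}\approx J_{OC}$, and they pose the justification of this quasi-optimality as an open problem \cite[Section 5.3]{ACFK}.

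The method has since been extended to sparse controls \cite{AFK}, to several populations \cite{AK}, and to learned binary feedbacks \cite{ABK1,ABK2}. These works establish the consistency of the kinetic limit and assess the cost numerically. Quantitative guarantees are available for other approximations: receding horizon control of the mean field equation \cite{HZ}, the $N$-agent problem as $N\to\infty$ \cite{CJMS,Mu}, and policies based on a large sample of agents \cite{AKQ,BBK}. They do not cover \eqref{fh}, and we know of no earlier upper or lower bound on the loss of (FH) for nonlinear interactions.

Our main result is that the hierarchy can be reversed by an arbitrarily large factor. For every small $\e>0$ and every $M$ there are a smooth kernel with $|P|\le\e$ and a time $T_0$ such that
\[
J_{IC}\le(1+10\e)\,J_{OC},\qquad J_{FH}\ge(1-5\e)(T-T_0)\,J_{OC}
\]
for all $T\ge T_0$ and \emph{all} initial densities on $[-1,1]$ of total variation at most $M$. Under (FH) the population hardly moves before time $T-T_0$, although the same feedback is optimal for each isolated pair. The kernel oscillates rapidly, changes sign, and is not symmetric.

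The construction combines two effects. First, a weak interaction can turn the optimal binary feedback through half a revolution inside a tiny disc. A single pair spirals out of the disc at negligible cost, but a population with most of its pairs in such discs need not be able to leave. Second, the Bellman equation does not see forces orthogonal to the gradient of the value function. We use such a force to synchronize an unknown initial density, so that most pairs reach the discs together.

Several ingredients are borrowed. Prescribing the value function and solving for the data is the viewpoint of inverse optimal control \cite{Ka}. The accumulation of a large rotation over many scales goes back to John \cite{Jo}. The synchronizing force is of Kuramoto type \cite{Ku}, with a profile modelled on the pointed potentials that aggregate in finite time \cite{CDFLS}.

Our second result measures what smallness is needed for a positive answer. For smooth kernels that are constant outside a square and have $C^\omega$ norm at most a small $\e$, we prove $J_{FH}\le(1+C\e)J_{OC}$ when $\sqrt\omega$ satisfies the Dini condition. For every other concave modulus the ratio is unbounded, even for symmetric positive kernels. The square-root Dini condition is familiar from the regularity theory of almost minimizing curves, see \cite{DLM} and, for H\"older metrics, \cite{LY}. The positive half uses the iteration of Campanato \cite{Ca}.

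In Section \ref{s:bin} we collect the facts needed about the binary problem. In Section \ref{s:freeze} we construct the kernel and prove the main result. Section \ref{s:dini} contains the sharp regularity condition.

\section{Binary controlled dynamics}\label{s:bin}

Throughout the paper, $P$ is smooth, constant outside $[-1,1]^2$, and satisfies $|P|\le\e\le1/100$. In particular $|F(z)|\le2\e|z|$. The initial datum $\mu_0$ is a compactly supported probability measure, and $E=\int x^2\,d\mu_0$. A \emph{modulus} is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

\subsection{Solutions and cost estimates}

Problem \eqref{bin} has minimizers by Tonelli's theorem, and they satisfy
\begin{equation}\label{EL}
\dot u=z-c\,DF(z)^Tu,\qquad u(\tau)=0 .
\end{equation}
Conservation of the Hamiltonian gives
\begin{equation}\label{energy}
|\dot z(t)|^2+|z(\tau)|^2=|z(t)|^2+c^2|F(z(t))|^2\le2|z(t)|^2,
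\end{equation}
so that $|u|\le2|z|$. Since minimizers need not be unique, we let $K^-\le K^+$ be the smallest and the largest possible value of $K$.

\begin{defn}
A \emph{controlled population} consists of a probability space of agents $a$, with measure $da$, a control $f\in L^2(da\,dt)$, and absolutely continuous paths $X_a$, with $X\in C([0,T];L^2(da))$, such that
\[
\dot X_a=\QF[\mu_t](X_a)+f_a,\qquad \mu_t=\text{law of }X(t).
\]
Its cost is $J=\frac12\iint(X_a^2+f_a^2)\,da\,dt$, and $J_{OC}$ is the infimum of $J$ for given $\mu_0$. It is an \emph{(FH) solution} if
\[
\int K^-(X_a,X_b,t)\,db\le f_a(t)\le\int K^+(X_a,X_b,t)\,db\qquad\text{a.e.}
\]
\end{defn}

This includes \eqref{fh} for every measurable selection $K$, and our statements about $J_{FH}$ concern all (FH) solutions. Their paths are uniformly bounded and equi-Lipschitz on $[0,T]$, because $|K^\pm|\le2|z|$. Such solutions exist: mollify a selection, extract a weak limit of the laws of the paths, and use Fatou's lemma together with the upper semicontinuity of $K^+$ and $-K^-$.

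\begin{lem}\label{l:cost}
Every controlled population satisfies
\begin{equation}\label{square}
\Big|J-\frac E2\tanh T-\frac12\iint\big|f_a+\tanh(T-t)X_a\big|^2da\,dt\Big|\le4\e J .
\end{equation}
Moreover,
\begin{equation}\label{IC}
\frac{E\tanh T}{2(1+4\e)}\le J_{OC}\le J_{IC}\le\frac{E}{2(1-4\e)} .
\end{equation}
\end{lem}

\begin{proof}
If $\dot\Lambda=\Lambda^2-1$, then
\[
\tfrac12(X_a^2+f_a^2)+\tfrac{d}{dt}\big(\tfrac12\Lambda X_a^2\big)=\tfrac12(f_a+\Lambda X_a)^2+\Lambda X_a\QF[\mu_t](X_a).
\]
For $0\le\Lambda\le1$, the integral of the last term is at most $2\e\iint X_a^2\le4\e J$ in absolute value. The choice $\Lambda=\tanh(T-t)$ gives \eqref{square} and the lower bound in \eqref{IC}. The choice $\Lambda=1$ gives the upper bound.
\end{proof}

We use $J_{OC}$ only through \eqref{IC}. It may therefore be defined with any smaller class of controls that contains (IC).

\subsection{Long horizons}

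We shall design the kernel by prescribing a solution of the stationary Bellman equation
\begin{equation}\label{HJB}
|\nabla V|^2-|z|^2=2c\,F\cdot\nabla V .
\end{equation}

\begin{lem}\label{l:long}
Let $V$ be a smooth solution of \eqref{HJB} with $V(0)=0$ and $V(z)\to\infty$ as $|z|\to\infty$. Then $K^\pm(\cdot,\cdot,t)\to-\pa_xV$ locally uniformly as $T-t\to\infty$.
\end{lem}

\begin{proof}
By \eqref{HJB} the only critical point of $V$ is $0$, so $V\ge0$. Along every trajectory starting from $z_0$,
\[
\frac12\int_0^\tau(|z|^2+|u|^2)\,dt=V(z_0)-V(z(\tau))+\frac12\int_0^\tau|u+\nabla V(z)|^2dt .
\]
The feedback $u=-\nabla V$ shows that the minimal cost is at most $V(z_0)$. For a minimizer, \eqref{energy} then gives $\tau|z(\tau)|^2\le4V(z_0)$. Hence
\[
\int_0^\tau|u+\nabla V(z)|^2dt\le2V(z(\tau))\to0
\]
uniformly for bounded $z_0$. By \eqref{EL} and \eqref{energy}, the functions $u+\nabla V(z)$ are equi-Lipschitz on $[0,1]$. Their values at $t=0$ therefore tend to zero uniformly.
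\end{proof}

Thus, far from the final time, an (FH) solution nearly solves
\begin{equation}\label{w}
\dot X_a=\int w(X_a,X_b)\,db,\qquad w(x,y):=P(x,y)(y-x)-\pa_xV(x,y).
\end{equation}

\subsection{Turning a gradient}

For small $F$, equation \eqref{HJB} almost fixes the length of $\nabla V$. The next lemma shows that the direction remains free. We write $R_\alpha$ for the rotation of the plane by the angle $\alpha$.

\begin{lem}\label{l:turn}
Let $\omega$ be a modulus with $\int_0^1\sqrt{\omega(r)}\,dr/r=\infty$. Let $e\in\R^2$ be a unit vector, $|\alpha|\le\pi$ and $0<\kappa<1$. There is a smooth function $U$, compactly supported in $\{|\zeta|<\kappa\}$, such that $H=e+\nabla U$ has the following properties.
\begin{itemize}
\item[(a)] $H=R_\alpha e$ near the origin, and $H$ stays within distance $\kappa$ of the arc $\{R_{t\alpha}e:0\le t\le1\}$.
\item[(b)] $|\zeta|\,|D^2U(\zeta)|\le C$, with an absolute constant $C$.
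\item[(c)] If $\Phi$ is $1$-Lipschitz and $|\Phi|\le1$, then $(|H|^2-1)\,\Phi(\zeta,H)$ has modulus of continuity $\kappa\omega$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $\alpha>0$. Fix a small $\kappa'>0$ and a large $j_0$, and put $r_j=8^{-j}$ and $\alpha_j=(\kappa'\omega(r_j^2))^{1/2}$. These angles decrease to zero and have infinite sum. The sum remains infinite if we keep only the indices $j\ge j_0$ with $\alpha_j\ge r_j$. Keep the first few of these, and decrease the last angle so that the sum equals $\alpha$. By monotonicity and concavity of $\omega$, the retained angles satisfy
\begin{equation}\label{angles}
\alpha_j^2\le\kappa'\omega(\alpha_jr_j).
\end{equation}
We define $U=\sum U_j$, treating the retained indices in increasing order. At stage $j$, rotate the coordinates so that the value of $H$ obtained so far near the origin is $(1,0)$. Fix $\phi\in C_c^\infty(-1,1)$ with $\phi=1$ on $[-\frac12,\frac12]$, and set
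\[
U_j=\big((\cos\alpha_j-1)\zeta_1+\zeta_2\sin\alpha_j\big)\,\phi\Big(\frac{\zeta_1}{r_j}\Big)\phi\Big(\frac{\zeta_2}{\alpha_jr_j}\Big),\qquad Q_j=\{|\zeta_1|<r_j,\ |\zeta_2|<\alpha_jr_j\}.
\]
Adding $U_j$ rotates $H$ by $\alpha_j$ on $\frac12Q_j$. The next rectangle is tilted by $\alpha_j$ and has half-sides at most $r_j/8$ and $\alpha_jr_j/8$, so it lies in $\frac12Q_j$. Hence $H=(1,0)+\nabla U_j$ on the disjoint sets $Q_j\setminus\frac12Q_j$. Elsewhere $H$ is locally constant, with values on the arc.

For $k+l\le2$ we have $|\pa_1^k\pa_2^lU_j|\le C\alpha_j^{2-l}r_j^{1-k-l}$. This gives (b) and, for large $j_0$, also (a) and the support condition. Furthermore $|H|^2-1=\sum S_j$, where the functions $S_j=2\pa_1U_j+|\nabla U_j|^2$ have disjoint supports and satisfy
\[
|S_j|\le C\alpha_j^2,\qquad|\nabla S_j|\le C\alpha_j^2/(\alpha_jr_j).
\]
The products $S_j\Phi(\zeta,H)$ obey the same bounds. By \eqref{angles} and concavity, each has modulus $C\kappa'\omega$. At most two of them contribute to a difference of two values of the sum, so (c) holds for small $\kappa'$.
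\end{proof}

\section{Freezing of the population}\label{s:freeze}

Let $\mathcal D_M$ be the set of probability densities on $\R$ that vanish outside $[-1,1]$ and have total variation at most $M$. We denote the quadratic Wasserstein distance by $\W_2$.

\begin{thm}\label{t:main}
Let $0<\e\le1/100$ and $M\ge1$. There exist $P\in C_c^\infty((-1,1)^2)$ with $|P|\le\e$, and $T_0>0$, with the following property. For every $T\ge T_0$ and every $\mu_0\in\mathcal D_M$, every (FH) solution satisfies
\begin{equation}\label{frozen}
\W_2(\mu_t,\mu_0)\le\frac{\e}{4M}\qquad\text{for }0\le t\le T-T_0,
\end{equation}
and
\begin{equation}\label{ratio}
J_{IC}\le(1+10\e)\,J_{OC},\qquad J_{FH}\ge(1-5\e)(T-T_0)\,J_{IC}.
\end{equation}
\end{thm}

\subsection{Construction of the kernel}

In this section all constants, including those in $O(\cdot)$, depend only on $\e$ and $M$. Let $\eta$ be a sufficiently small negative power of $2$, and put
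\[
\delta=\e/M,\qquad n=\eta^{-4},\qquad\beta=\eta^{10},\qquad h=\eta^{20},\qquad\lambda=h^3 .
\]
The \emph{phase} of a point $x\neq0$ is $\vartheta(x)=-\lambda^{-1}\log|x|$. We write $\tn\theta=\dist(\theta,\mathbb Z)$.

The \emph{cells} are those intervals $I_i=[ih,(i+1)h]$ that lie in $\{\delta\le|x|\le1\}$. For $k=1,2,3$, let $I_i^k$ consist of the points of $I_i$ at distance at least $kh^2$ from its endpoints. The cell $I_i$ has the \emph{colour} $g\in\{0,1,2\}$ with $g\equiv i\pmod 3$, and the offset $o_i=g/10$. A pair of cells $I_i,I_j$ has the \emph{level} $\ell\in\{1,\dots,n\}$ with $\ell\equiv i+j\pmod n$. Within one cell,
\begin{equation}\label{convert}
\lambda\delta\,|\vartheta(x)-\vartheta(x')|\le|x-x'|\le\lambda\,|\vartheta(x)-\vartheta(x')| .
\end{equation}
The colours will ensure that the population cannot be stopped until it is nearly synchronized. The levels will ensure that few pairs of a synchronized population are in the middle of a turn at the same time.

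\paragraph{The value function.}
Apply Lemma \ref{l:turn}, for any admissible $\omega$, with $e=(1,0)$, $\alpha=\pi$ and $\kappa=h^3$. Choose $\varsigma\in(0,1)$ such that $H=-e$ on $\{|\zeta|<\varsigma\}$, and set
\[
\rho_\ell=(\varsigma\delta/2)^\ell h\quad(0\le\ell\le n),\qquad\rho_*=\rho_n/10 .
\]
Consider all points $z_*=(x_*,y_*)\in I_i^1\times I_j^1$ such that $x_*>y_*$, the two cells have different colours, and $\vartheta(x_*),\vartheta(y_*)$ are integers. Let $\ell$ be the level of the pair of cells, let $r=\lambda\delta\rho_{\ell-1}$, and let $R$ be the rotation with $Re=z_*/|z_*|$. We obtain $V$ by adding to $\frac12|z|^2$ all the functions
\[
|z_*|\,r\,U\big(R^{-1}(z-z_*)/r\big)
\]
and their mirror images under $(x,y)\mapsto(y,x)$. There are finitely many of them, supported in the discs $\{|z-z_*|<r\}$ and their mirror images. These discs are disjoint by \eqref{convert}. In the disc around $z_*$,
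\begin{equation}\label{gradV}
\nabla V=z-z_*+|z_*|\,RH,\qquad\text{so that}\qquad|\nabla V|=|z|+O(h^3).
\end{equation}

\paragraph{The synchronizing force.}
We use two odd $1$-periodic functions. Each is a sawtooth convolved with an even nonnegative mollifier.
\begin{itemize}
\item $\Gamma$ is the sawtooth equal to $\theta-\frac12$ on $(0,1)$, mollified with radius $\rho_*$. Then $N(\theta):=\theta-\Gamma(\theta)$ is odd and nondecreasing, and $N=\frac12$ on $[\rho_*,1-\rho_*]$.
\item $A$ is the sawtooth equal to $m$ on $(-\frac12,\frac12)$, mollified with radius $\eta^4$. Then $A(m)=m$ for $|m|\le\frac12-\eta^4$, and $|A|\le\frac12$, $A'\le1$, $|A'|\le C\eta^{-4}$, $|A''|\le C\eta^{-8}$.
\end{itemize}
Put $k_{ij}=0$ if $|i-j|h\le\eta$. Otherwise put $k_{ij}=\eta^2$ for cells of equal colour and $k_{ij}=\eta^3$ for cells of different colours. Let $0\le\chi\le1$ be smooth, equal to $1$ on $\bigcup I_i^2$, and supported in $\bigcup I_i^1$. On $I_i\times I_j$ define
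\[
k(x,y)=\chi(x)\chi(y)\,k_{ij}\Big[\Gamma\big(\vartheta(x)-\vartheta(y)\big)+\beta A'\big(\vartheta(x)-o_i\big)-\beta A'\big(\vartheta(y)-o_j\big)\Big],
\]
and let $k=0$ elsewhere. This function is smooth and antisymmetric, and $|k|\le\eta^2$.

\paragraph{The kernel.}
Define
\begin{equation}\label{Fdef}
F=\frac{|\nabla V|^2-|z|^2}{2c\,|\nabla V|^2}\,\nabla V-xy\,k(x,y)\,\frac{z\cdot\nabla V}{|z|^2}\begin{pmatrix}\pa_yV\\-\pa_xV\end{pmatrix},
\end{equation}
where both terms are zero near the origin. The second term is orthogonal to $\nabla V$, so \eqref{HJB} holds. Since $V$ is symmetric and $k$ is antisymmetric, $F_2(x,y)=F_1(y,x)$. Thus $F$ has the form in \eqref{bin}, with
\[
P(x,y)=F_1(x,y)/(y-x).
\]
The first term of \eqref{Fdef} is $O(h^3)$ and is supported in $\{|x-y|\ge h^2\}$. The second is $O(\eta^2)$ and is supported in $\{|x-y|\ge\eta/2\}$. Hence $P\in C_c^\infty((-1,1)^2)$ and $|P|\le C\eta\le\e$.

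We record the properties of the velocity $w$ in \eqref{w}. It is bounded by $C$ on $[-1,1]^2$. It equals $-x$ unless both $|x|$ and $|y|$ lie in $(\delta+h^2/2,1)$. On $I_i^2\times I_j^2$ we define the \emph{braking term} $B$ by
\[
-w(x,y)/x=1+y^2k(x,y)-B(x,y).
\]
Then $|B|\le C$, and $B=0$ if the colours agree. If the colours differ and the level is $\ell$, then
\begin{equation}\label{brake}
B(x,y)=\begin{cases}0&\text{if }\max\{\tn{\vartheta(x)},\tn{\vartheta(y)}\}\ge\rho_{\ell-1},\\[2pt] 2+O(\lambda)&\text{if }\max\{\tn{\vartheta(x)},\tn{\vartheta(y)}\}\le\rho_{\ell}.\end{cases}
\end{equation}
Indeed, by \eqref{convert} and \eqref{gradV}, we have $\nabla V=z$ in the first case and $\nabla V=z-2z_*=-z+O(\lambda)$ in the second.

\subsection{Synchronization and trapping}

The next proposition is the core of the proof. It allows an arbitrary small error in the velocity of each agent.

\begin{prop}\label{p:dyn}
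Let $x_a=X_a(0)$ have law $\mu_0\in\mathcal D_M$, and suppose that on some time interval starting at $0$
\begin{equation}\label{approx}
\Big|\dot X_a-\int w(X_a,X_b)\,db\Big|\le\lambda .
\end{equation}
Then on this interval all agents stay in $[-1,1]$, and those with $|x_a|\le\delta$ stay in $[-\delta,\delta]$. Outside a set of measure $O(\eta^4)$, all other agents satisfy $|X_a(t)-x_a|\le h^2$.
\end{prop}

\begin{proof}
The two intervals are invariant because $w=-x$ near their endpoints. Since $\mu_0\le M/2$, the mass $q=\mu_0(\{|x|>\delta\})$ satisfies $1-\e\le q\le1$.

\medskip
$\bullet$ {\bf Phase equation.} Call $a$ \emph{active} if $x_a\in I_i^3$ for some $i$. The inactive agents with $|x_a|>\delta$ have measure $O(h)$. Active agents inherit colours, offsets $o_a$, levels and couplings $k_{ab}$ from their initial cells. We use the fast time $s=t/\lambda$. Let $\theta_a(s)$ be $\vartheta(X_a(\lambda s))$, shifted by an integer so that
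\[
\theta_a(0)=o_a+m_a,\qquad m_a\in[-\tfrac12,\tfrac12).
\]
We work on the maximal interval on which the agents under consideration remain within $h^2$ of their starting points, and hence in the sets $I_i^2$. We shall show that their phases change by at most $C\eta^{-3}$ there. By \eqref{convert} they then move by at most $C\lambda\eta^{-3}<h^2/2$, so this interval is the whole time interval. Since $|\theta_a'|\le C$, the bound is automatic up to times $s=O(\eta^{-3})$.

From \eqref{approx} we obtain
\begin{equation}\label{phase}
\theta_a'=1+\int x_b^2k_{ab}\big[\Gamma(\theta_a-\theta_b)+\beta A'(\theta_a-o_a)-\beta A'(\theta_b-o_b)\big]db-B_a+O(h),
\end{equation}
where $B_a=\int B(X_a,X_b)\,db$ and both integrals run over the active agents.

We need two equidistribution properties. The indicator of a periodic family of intervals of length $h$, minus its mean, has a primitive bounded by $h$. Integrating by parts against the density, we obtain:
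\begin{itemize}
\item[(E1)] The active agents whose cell index lies in a given class modulo $3n$ have measure $q/(3n)+O(h)$. For each colour, the integral of $\eta^2x_b^2$ over its active agents is $\nu(1+O(h))$, where
\[
\nu:=\frac{\eta^2}3\int_{|x|>\delta}x^2\,d\mu_0\asymp\eta^2 .
\]
\end{itemize}
If $\phi$ is $1$-periodic with mean zero and has the periodic primitive $\Phi$, then $\phi(\vartheta(x))=-\lambda x\frac{d}{dx}\Phi(\vartheta(x))$. Another integration by parts gives:
\begin{itemize}
\item[(E2)] For bounded $1$-periodic $\phi$, the integral of $x_b^2\big(\phi(m_b)-\int_0^1\phi\big)$ over the active agents of one cell is $O(\lambda\|\phi\|_\infty)$. The sum of these errors over all cells is $O(h\|\phi\|_\infty)$.
\end{itemize}

Finally, if $Z_a$ are uniformly bounded equi-Lipschitz functions and $Z_a'\le\phi(s)+L(\sup Z-Z_a)$ for some $L$, then $(\sup Z)'\le\phi$ a.e. Since $\Gamma$ is Lipschitz, we may therefore differentiate suprema over agents as if they were attained.

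\medskip
$\bullet$ {\bf Formation of three clusters.} The terms with $A'$ create a small modulation of the phases, and the attraction $\Gamma$ amplifies it. We compare with an explicit approximate solution.

Let $D$ be the $1$-periodic solution of $D'=\nu D+A'$. It has mean zero, and $(D-A)'=\nu D$ gives $|D-A|\le\nu$ and $|D'-A'|\le\nu$. Put
\[
\xi(s)=\beta\nu e^{\nu s},\qquad\Upsilon(m,s)=\beta\nu D(m+s)-\xi(s)D(m),
\]
and define $s_1$ by $\xi(s_1)=0.99$. Then $\nu s_1=O(\log(1/\eta))$. On $[0,s_1]$ we have $h\le\eta\nu\xi$ and
\begin{equation}\label{ups}
\Upsilon(m,0)=0,\quad\pa_s\Upsilon=\nu\Upsilon+\beta\nu A'(m+s),\quad|\Upsilon|\le2\xi,\quad1+\pa_m\Upsilon\ge\tfrac1{200}.
\end{equation}
Let $\nu_a=\int x_b^2k_{ab}\,db=\nu(1+O(\eta))$, and write
\[
\theta_a=o_a+m_a+s+Y_a,\qquad\bar Y_a=\frac{\nu_a}{\nu}\Upsilon(m_a,s),\qquad Z_a=Y_a-\bar Y_a,\qquad\bar\theta_a=\theta_a-Z_a .
\]
We denote by $\|\cdot\|$ the supremum over the active agents. Let $\pi$ be the probability measure proportional to $x_b^2\,db$ on the active agents of the colour of $a$. We claim that
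\begin{equation}\label{Yeq}
Y_a'=\nu\int\Gamma(\theta_a-\theta_b)\,\pi(db)+\beta\nu_aA'(m_a+s)-B_a+O(\eta\nu\|Y\|+h).
\end{equation}
Removing $Y$ from the arguments of $A'$ in \eqref{phase} costs $O(\beta\nu\eta^{-8}\|Y\|)$. The integral containing $A'(m_b+s)$ is then $O(h)$ by (E2). Next, the measure $x_b^2k_{ab}\,db-\nu\pi(db)$ has total variation $O(\eta\nu)$, and on each cell it is a constant multiple of $x_b^2\,db$. Since $\Gamma'\le1$, for every $v$ we have
\[
\Gamma(v-m_b+\|Y\|)-2\|Y\|\le\Gamma(v-m_b-Y_b)\le\Gamma(v-m_b-\|Y\|)+2\|Y\| .
\]
As $\Gamma$ has mean zero, (E2) shows that the integral of $\Gamma(\theta_a-\theta_b)$ against this measure is $O(\eta\nu\|Y\|+h)$. This proves \eqref{Yeq}.

For agents of the same colour, the last bound in \eqref{ups} gives
\[
N(\bar\theta_a-\bar\theta_b)=\tfrac12\operatorname{sign}(m_a-m_b)\qquad\text{unless }\tn{m_a-m_b}\le C\eta\xi .
\]
By (E2) it follows that $\int N(\bar\theta_a-\bar\theta_b)\,\pi(db)=m_a+O(\eta\xi)$. Likewise $\int(\bar\theta_a-\bar\theta_b)\,\pi(db)=m_a+\bar Y_a+O(\eta\xi)$. Hence
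\[
\int\Gamma(\bar\theta_a-\bar\theta_b)\,\pi(db)=\bar Y_a+O(\eta\xi).
\]
Subtracting the equation for $\bar Y_a$ from \eqref{Yeq}, we find
\[
Z_a'=\nu\Big(Z_a-\int Z\,d\pi\Big)-\nu\int\big[N(\theta_a-\theta_b)-N(\bar\theta_a-\bar\theta_b)\big]\pi(db)+r_a,
\]
where
\[
|r_a|\le\mathcal R:=C\eta\nu(\xi+\|Z\|)+C\mathsf m(s),
\]
and $\mathsf m(s)$ is the measure of the active agents with $\tn{\theta_b}\le h$. The integral containing $N$ has $\pi$-mean zero, because $N$ is odd. It is nonnegative where $Z$ is maximal within the colour and nonpositive where $Z$ is minimal, because $N$ is nondecreasing. Estimating the mean of $Z$ and the deviation from it separately, we obtain
\begin{equation}\label{duh}
\|Z(s)\|\le3\int_0^se^{\nu(s-s')}\mathcal R(s')\,ds' .
\end{equation}

As long as $\|Z\|\le\sqrt\eta$, \eqref{ups} and (E2) give $\mathsf m\le C\sqrt\eta$. Then all phase speeds lie in $[\frac12,\frac32]$. Each agent therefore spends a time $O(hs_1)$ in $\{\tn\theta\le h\}$, and $\int\mathsf m\,ds=O(hs_1)$ by Fubini's theorem. Dividing \eqref{duh} by $\xi(s)$ yields
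\[
\frac{\|Z(s)\|}{\xi(s)}\le C\eta\nu\int_0^s\Big(1+\frac{\|Z\|}{\xi}\Big)ds'+\frac{Chs_1}{\beta\nu}.
\]
The last term is $O(\eta)$. By Gronwall's inequality, $\|Z\|\le C\eta\log(1/\eta)<\sqrt\eta$ on all of $[0,s_1]$.

Call an active agent \emph{good} if $|m_a|\le\frac12-\eta^4$. The other active agents have measure $O(\eta^4)$. For good agents we have proved
\begin{equation}\label{clusters}
\theta_a(s_1)=s_1+o_a+m_a/100+O(\sqrt\eta).
\end{equation}

\medskip
$\bullet$ {\bf Collapse of each cluster.} From now on we follow only the good agents and restrict all integrals, including $B_a$, to them. Equation \eqref{phase} becomes
\begin{equation}\label{phase2}
\theta_a'=1+\int x_b^2k_{ab}\,\Gamma(\theta_a-\theta_b)\,db-B_a+O(\eta^4).
\end{equation}
Let $d_g$ be the diameter of the set of phases of colour $g$, and $d$ the diameter of the set of all phases. Let $\osc_gB$ and $\osc B$ be the oscillations of $B_a$ over the corresponding agents. There is $c_0>0$ such that
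\begin{align}
d_g'&\le-\nu/5+\osc_gB&&\text{when }2\rho_*<d_g\le\tfrac14,\label{dg}\\
d'&\le-c_0\eta^3+\osc B&&\text{when }2\rho_*<d\le\tfrac14.\label{dall}
\end{align}
To see this, let $a$ and $a'$ be the agents of largest and smallest phase in the set considered. Every $b$ in this set is at phase distance at least $\rho_*$ from one of them.

For \eqref{dg}, replace $x_b^2k_{ab}\,db$ by $\nu\pi(db)$, at a cost $O(\eta\nu)$, and use
\[
\Gamma(\theta_a-\theta_b)-\Gamma(\theta_{a'}-\theta_b)=d_g-N(\theta_a-\theta_b)-N(\theta_b-\theta_{a'})\le-\tfrac14 .
\]
For \eqref{dall}, note that $\Gamma\le\rho_*$ on $[0,\frac14]$ and $\Gamma\le-\frac14$ on $[\rho_*,\frac14]$. Moreover, both $x_b^2k_{ab}$ and $x_b^2k_{a'b}$ are at least $\delta^2\eta^3$ outside a set of $b$ of measure $O(\eta)$.

Let $\Theta_g$ be the mean phase of colour $g$, with weight $x_a^2$, and $\bar B_g$ the same mean of $B_a$. The forces within one colour cancel by antisymmetry, so
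\begin{equation}\label{centre}
\Theta_g'=1-\bar B_g+O(\eta^3).
\end{equation}
By \eqref{clusters}, at time $s_1$ we have $d_g\le\frac1{50}$ and $|\Theta_g-s_1-g/10|\le\frac1{200}+O(\sqrt\eta)$. As long as the phases of different colours are $\frac1{100}$ apart modulo $1$, all $B_a$ vanish. Then $d_g\le\frac1{50}$ by \eqref{dg}, and $\Theta_g-s$ changes by $O(\eta)$ in a time $1/\nu$. The separation therefore persists up to $s_2=s_1+1/\nu$, and
\[
d_g(s_2)\le2\rho_*\quad(g=0,1,2),\qquad d(s_2)\le0.22 .
\]

\medskip
$\bullet$ {\bf Persistence of the clusters.} Put $\psi(r)=\frac1n\#\{1\le\ell\le n:\rho_\ell\ge r\}$. We claim that, whenever all $d_g\le3\rho_*$, every agent $a$ of colour $g$ satisfies
\begin{equation}\label{Beff}
B_a=\frac{2q}3\sum_{g'\ne g}\psi\big(\max\{\tn{\Theta_g},\tn{\Theta_{g'}}\}\big)+O(\eta^4).
\end{equation}
For a partner $b$ of colour $g'$, the maximum in \eqref{brake} is within $3\rho_*$ of the one in \eqref{Beff}. Consecutive numbers $\rho_\ell$ differ by at least $10\rho_*$. Hence, with at most two exceptional levels, $B(X_a,X_b)$ is $2+O(\lambda)$ on the levels counted by $\psi$ and $0$ on the others. Since $n$ is prime to $3$, the partners of a given colour and level form one class modulo $3n$. By (E1) the total error is $O(1/n+nh+\eta^4)$, which proves the claim.

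In particular $\osc_gB=O(\eta^4)<\nu/5$. By \eqref{dg}, the bounds $d_g\le2\rho_*$ hold for all $s\ge s_2$, and so does \eqref{Beff}.

\medskip
$\bullet$ {\bf Merging of the clusters.} Call a time \emph{crowded} if $\tn{\Theta_g}\le2h$ for all three colours. At a crowded time, $d\le\frac14$ implies $d\le5h$. At any other time, each sum in \eqref{Beff} has at most one nonzero term. Thus $\frac14\le\Theta_g'\le2$ by \eqref{centre}.

All $B_a$ vanish unless some $\tn{\Theta_g}\le2h$. Consequently, if $(s,s+L)$ contains no crowded time, then $\int_s^{s+L}\osc B\le Ch(1+L)$. If also $d\le\frac14$ there, \eqref{dall} gives
\begin{equation}\label{pass}
d(s+L)\le\max\{d(s)-c_0\eta^3L,\ 2\rho_*\}+Ch(1+L).
\end{equation}
Apply this from $s_2$, until the first crowded time or until $L=1/(c_0\eta^3)$, whichever comes first. Since $h\eta^{-3}=\eta^{17}$, the condition $d\le\frac14$ persists. We obtain a time $s_3=O(\eta^{-3})$ with $d(s_3)\le\sqrt h$.

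\medskip
$\bullet$ {\bf Trapping.} Let $j=\lceil\Theta_0(s_3)\rceil$. We show that
\begin{equation}\label{trap}
\Theta_0(s_3)-4h\le\Theta_0(s)<j+1\qquad\text{for all }s\ge s_3 .
\end{equation}
The lower bound holds because $\Theta_0$ increases whenever $\tn{\Theta_0}>2h$.

For the upper bound, suppose that $\Theta_0$ reaches $j+\frac14$, for the first time at $s_4$. A subinterval of $[s_3,s_4]$ without crowded times has length at most $6$, since $\Theta_0'\ge\frac14$ there. As long as $d\le\frac14$, each maximal such subinterval starts with $d\le\sqrt h$. By \eqref{pass} and continuity, $d\le2\sqrt h$ on $[s_3,s_4]$.

On $[s_4,s_4+\frac14]$ we have $\Theta_0\in[j+\frac14,j+\frac34]$, so all $B_a$ vanish while $d$ remains small. Since $c_0\eta^3/4>2\sqrt h$, \eqref{dall} gives $d(s_4+\frac14)\le2\rho_*$.

Afterwards, as long as $d\le3\rho_*$, formula \eqref{Beff} reads
\[
B_a=\tfrac{4q}3\,\psi(\tn{\Theta_0})+O(\eta^4)
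\]
for every good agent. Hence $\osc B=O(\eta^4)<c_0\eta^3$, and $d\le2\rho_*$ persists. Whenever $\tn{\Theta_0}\le\rho_n$ we now have
\[
\Theta_0'=1-\tfrac{4q}3+O(\eta^3)<0 .
\]
Thus $\Theta_0$ cannot reach $j+1$, which proves \eqref{trap}.

If $\Theta_0$ never reaches $j+\frac14$, the argument used on $[s_3,s_4]$ gives $d\le2\sqrt h$ for all $s\ge s_3$. In both cases the phase of every good agent changes by at most $C\eta^{-3}$ in total. This completes the proof.
\end{proof}

\subsection{Comparison of the costs}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:long} there is $T_0$ such that $|K^\pm+\pa_xV|\le\lambda$ on $[-2,2]^2$ whenever $T-t\ge T_0$. An (FH) solution thus satisfies \eqref{approx} for $t\le T-T_0$, as long as its paths stay in $[-2,2]$. Proposition \ref{p:dyn} keeps them in $[-1,1]$, so it applies on all of $[0,T-T_0]$. For small $\eta$ it gives
\[
\W_2(\mu_t,\mu_0)^2\le\int|X_a(t)-x_a|^2da\le4\e\delta^2+h^4+C\eta^4\le\delta^2/20,
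\]
which implies \eqref{frozen}.

Since $\mu_0\le M/2$, we have $E\ge1/(3M^2)$. Hence \eqref{frozen} gives $\int x^2\,d\mu_t\ge(1-\e)E$, and
\[
J_{FH}\ge\tfrac12(1-\e)(T-T_0)E .
\]
Together with \eqref{IC}, this is the second inequality in \eqref{ratio}. By \eqref{IC} we also have $J_{IC}\le\frac{1+4\e}{1-4\e}\coth(T)\,J_{OC}$, which gives the first one after enlarging $T_0$.
\end{proof}

\begin{remark}
Proposition \ref{p:dyn} applies to every binary feedback within $\lambda$ of $-\pa_xV$. In particular, the infinite horizon feedback $-\pa_xV$ itself freezes the population for all time.
\end{remark}

\begin{remark}\label{r:noise}
In \cite{ACFK} the deterministic binary feedback is also applied to agents driven by Brownian noise of variance $2\sigma t$. For fixed $T$, \eqref{frozen} remains true when $\sigma$ is small enough. Indeed, for $t\le T-T_0$ the drift is $\int w(X_a,X_b)\,db+e_a$, where
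\[
|e_a|\le\lambda+C_P\Big(\dist(X_a,[-1,1])+\int\dist(X_b,[-1,1])\,db\Big).
\]
Let $\tilde X$ solve the equation without noise, from the same initial state, with $e_a$ truncated to $[-\lambda,\lambda]$. Proposition \ref{p:dyn} applies to $\tilde X$, so $|\tilde X_a|\le1$. Since $w$ is Lipschitz, Gronwall's inequality gives $\int|X_a-\tilde X_a|^2da\le C_{P,T}\,\sigma$.
\end{remark}

\section{A sharp condition for quasi-optimality}\label{s:dini}

Theorem \ref{t:main} shows that smallness of $P$ in the uniform norm gives no guarantee for (FH). We now determine which moduli of continuity do. Let $\mathcal C_\omega(\e)$ be the set of smooth kernels, constant outside $[-1,1]^2$, with
\[
|P(z)|\le\e,\qquad|P(z)-P(z')|\le\e\,\omega(|z-z'|).
\]

\begin{thm}\label{t:dini}
Let $\omega$ be a modulus.
\begin{itemize}
\item[(i)] If $\int_0^1\sqrt{\omega(r)}\,dr/r<\infty$, there are $\e_0,C>0$, depending only on $\omega$, such that
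\[
J_{FH}\le(1+C\e)\,J_{OC}
\]
for all $\e\le\e_0$, all $P\in\mathcal C_\omega(\e)$, all $T>0$ and all compactly supported $\mu_0$.
\item[(ii)] If the integral diverges, then for every $\e>0$ there are a symmetric, strictly positive $P\in\mathcal C_\omega(\e)$ and a measure $\mu_0$ supported on $\{\frac14,\frac12\}$ such that $J_{FH}/J_{OC}\to\infty$ as $T\to\infty$.
\end{itemize}
\end{thm}

For instance, (i) covers every H\"older modulus. For $\omega(r)\sim(\log\frac1r)^{-p}$ as $r\to0$, it applies exactly when $p>2$.

\begin{proof}
$\bullet$ {\bf Proof of (i).} Here constants depend only on $\omega$. Let $z$ be a minimizer of \eqref{bin} starting from $z_0$, and put
\[
\Lambda(t)=\tanh(\tau-t),\qquad\varphi(t)=\frac{\cosh(\tau-t)}{\cosh\tau},\qquad v=\dot z+\Lambda z=\varphi\,\frac d{dt}\Big(\frac z\varphi\Big),\qquad r_0=\min\{\tau,1\}.
\]
Completing the square, we write the cost of any curve from $z_0$ as
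\begin{equation}\label{action}
\frac12\Lambda(0)|z_0|^2+\int_0^\tau\Big(\frac12|v|^2-cF(z)\cdot\dot z+\frac{c^2}2|F(z)|^2\Big)dt .
\end{equation}
The curve $\varphi z_0$ has $v=0$ and cost $O(r_0|z_0|^2)$. Hence $\int_0^\tau|z|^2dt\le Cr_0|z_0|^2$. Using \eqref{energy} for the minimizer, we see that the terms containing $F$ are $O(\e r_0|z_0|^2)$ for both curves. Therefore
\begin{equation}\label{global}
\int_0^\tau|v|^2dt\le C\e r_0|z_0|^2 .
\end{equation}

For $0<r\le r_0$, replace $z$ on $[0,r]$ by the solution of $\ddot{\tilde z}=\tilde z$ with the same endpoints. Then $\tilde v=p_r/\varphi$ for a constant vector $p_r$, and so $\int_0^r\tilde v\cdot(v-\tilde v)\,dt=0$. By \eqref{energy}, both curves have speed $O(|z_0|)$ on $[0,r]$ and stay within $C_1r|z_0|$ of $z_0$.

Along them, $P(x,y)$ and $P(y,x)$ vary by at most $C\e\omega(r)$. For $|z_0|\le4$ this follows from the concavity of $\omega$. For $|z_0|>4$ and $C_1r\le\frac12$ they are constant. For $C_1r>\frac12$ it follows from $|P|\le\e$. Consequently $|F-F(z_0)|\le C\e\omega(r)|z_0|$ on both curves.

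The constant field $F(z_0)$ contributes equally to \eqref{action} for the two curves. By minimality,
\[
\int_0^r|\varphi v-p_r|^2dt\le\int_0^r|v-\tilde v|^2dt=\int_0^r(|v|^2-|\tilde v|^2)\,dt\le C\e\,r\,\omega(r)|z_0|^2 .
\]
It follows that $|p_r-p_{r/2}|\le C\sqrt{\e\omega(r)}\,|z_0|$, and that $p_r\to v(0)$ as $r\to0$. With \eqref{global} we also get $|p_{r_0}|\le C\sqrt\e\,|z_0|$. The Dini condition allows us to sum over $r=2^{-j}r_0$, which gives $|v(0)|\le C\sqrt\e\,|z_0|$.

Since $u(0)+\Lambda(0)z_0=v(0)-cF(z_0)$, we have shown that
\[
|K^\pm(x,y,t)+\tanh(T-t)\,x|\le C\sqrt\e\,(|x|+|y|).
\]
For an (FH) solution the double integral in \eqref{square} is thus at most $C\e J_{FH}$. Hence
\[
(1-C\e)J_{FH}\le\tfrac12E\tanh T\le(1+4\e)J_{OC}.
\]

\medskip
$\bullet$ {\bf Proof of (ii).} We may assume that $\e$ is small. We perturb the constant kernel $p=\e/2$. Its binary field is $F_0=p\,(y-x,x-y)$, and \eqref{HJB} is solved by
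\[
V_0=\tfrac14(x+y)^2+\tfrac14\big(\sqrt{1+4c^2p^2}-2cp\big)(x-y)^2 .
\]
The linear field $G=\nabla V_0-cF_0$ satisfies $G(z)=z+O(p|z|)$. Put $z_*=(x_*,y_*)=(\frac12,\frac14)$ and $G_*=G(z_*)$.

We choose $\alpha\in(-\pi,0)$ so that the vector $(w_1,w_2):=(1-c)F_0(z_*)-R_\alpha G_*$ satisfies
\begin{equation}\label{balance}
w_1>0,\qquad w_2>0,\qquad w_1w_2=x_*y_* .
\end{equation}
For $p=0$ this holds for the angle with $R_\alpha z_*=-(y_*,x_*)$. At this angle $\pa_\alpha(w_1w_2)=y_*^2-x_*^2\ne0$, so the solution persists for small $p$.

Apply Lemma \ref{l:turn} with $e=G_*/|G_*|$, this $\alpha$, and a small $\kappa$. Let $\tilde U$ be the sum of $|G_*|\,U(z-z_*)$ and its mirror image under $(x,y)\mapsto(y,x)$, and put $V=V_0+\tilde U$. On the clockwise arc from $z_*$ to $-(y_*,x_*)$, the first coordinate exceeds the second by at least $\frac14$. For small $p$ and $\kappa$, property (a) therefore gives $\pa_xV-\pa_yV\ge\frac18$ and $x-y\ge\frac18$ on $\{|z-z_*|\le\kappa\}$. Define
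\[
P=p-\frac{|G+\nabla\tilde U|^2-|G|^2}{2c\,(x-y)(\pa_xV-\pa_yV)},
\]
with $P=p$ off the support of $\tilde U$. This kernel is smooth and symmetric. The numerator equals $|\nabla V|^2-|z|^2-2cF_0\cdot\nabla V$, so \eqref{HJB} holds for $V$ and $P$.

Near $z_*$ the numerator can also be written as
\[
|G_*|^2(|H|^2-1)+2\,(G(z)-G_*)\cdot\nabla\tilde U,
\]
and the reciprocal of the denominator is a bounded Lipschitz function of $(z,H)$. Both contributions to $P-p$ are $O(\kappa)$. By (c), the first has modulus $C\kappa\omega$. By (b), the second is $C$-Lipschitz, so it has modulus $C(\kappa/\omega(\kappa))\,\omega$. The divergence of the integral and the concavity of $\omega$ force $\kappa/\omega(\kappa)\to0$. Thus $P\in\mathcal C_\omega(\e)$ and $P\ge\e/4$ for small $\kappa$.

We have $P(z_*)=p$, and the velocity in \eqref{w} satisfies
\[
w(x,x)=-x,\qquad w(x_*,y_*)=w_1,\qquad w(y_*,x_*)=w_2 .
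\]
By \eqref{balance} there are positive masses with $m_1+m_2=1$ and $m_1/m_2=w_1/x_*=y_*/w_2$. The population $\mu_0=m_1\delta_{x_*}+m_2\delta_{y_*}$ is then at rest for \eqref{w}.

Fix $T_1$. By Lemma \ref{l:long} and Gronwall's inequality, all (FH) solutions from $\mu_0$ converge to this stationary one as $T\to\infty$, uniformly on $[0,T_1]$. Hence $\liminf_{T\to\infty}J_{FH}\ge ET_1/2$. Since $T_1$ is arbitrary and $J_{OC}\le E$ by \eqref{IC}, the proof is complete.
\end{proof}

\paragraph{Concluding remarks.}
Optimality for pairs does not by itself give any constant-factor guarantee for the population, even when the interaction is so weak that ignoring it is almost optimal. For weak kernels that are constant outside a square, a guarantee uniform in the horizon is available exactly under the square-root Dini condition. Our kernels have structure at very small scales, and $T_0$ depends on the kernel. The results therefore do not contradict the computations in \cite{ACFK}, and they do not determine the loss for the Sznajd or Hegselmann--Krause kernels used there. We also leave open whether the freezing of all densities in $\mathcal D_M$ can be produced by a weak symmetric nonnegative kernel, and what happens at a fixed positive noise level as $T\to\infty$.

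\begin{thebibliography}{99}\small

\bibitem{ABK1} G. Albi, S. Bicego, and D. Kalise. Supervised learning for kinetic consensus control. arXiv:2207.09171, 2022.

\bibitem{ABK2} G. Albi, S. Bicego, and D. Kalise. Control of high-dimensional collective dynamics by deep neural feedback laws and kinetic modelling. arXiv:2404.02825, 2024.

\bibitem{ACFK} G. Albi, Y.-P. Choi, M. Fornasier, and D. Kalise. Mean field control hierarchy. \emph{Appl. Math. Optim.}, 76:93--135, 2017. Section numbers refer to arXiv:1608.01728.

\bibitem{AFK} G. Albi, M. Fornasier, and D. Kalise. A Boltzmann approach to mean-field sparse feedback control. \emph{IFAC-PapersOnLine}, 50(1):2898--2903, 2017.

\bibitem{AHP} G. Albi, M. Herty, and L. Pareschi. Kinetic description of optimal control problems and applications to opinion consensus. \emph{Commun. Math. Sci.}, 13:1407--1429, 2015.

\bibitem{AK} G. Albi and D. Kalise. (Sub)Optimal feedback control of mean field multi-population dynamics. \emph{IFAC-PapersOnLine}, 51(3):86--91, 2018.

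\bibitem{AKQ} E. Anand, I. Karmarkar, and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. arXiv:2412.00661, 2024.

\bibitem{BBK} E. Bayraktar, N. B\"auerle, and A. D. Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633, 2022.

\bibitem{BFY} A. Bensoussan, J. Frehse, and P. Yam. \emph{Mean Field Games and Mean Field Type Control Theory}. Springer, 2013.

\bibitem{Ca} S. Campanato. Propriet\`a di h\"olderianit\`a di alcune classi di funzioni. \emph{Ann. Scuola Norm. Sup. Pisa}, 17:175--188, 1963.

\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

\bibitem{CDFLS} J. A. Carrillo, M. Di Francesco, A. Figalli, T. Laurent, and D. Slep\v cev. Global-in-time weak measure solutions and finite-time aggregation for nonlocal interaction equations. \emph{Duke Math. J.}, 156:229--271, 2011.

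\bibitem{DLM} T. De Pauw, A. Lemenant, and V. Millot. On sets minimizing their weighted length in uniformly convex separable Banach spaces. arXiv:1311.1392, 2013.

\bibitem{FS} M. Fornasier and F. Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20:1123--1152, 2014.

\bibitem{HZ} M. Herty and M. Zanella. Performance bounds for the mean-field limit of constrained dynamics. arXiv:1511.08364, 2015.

\bibitem{Jo} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.}, 14:391--413, 1961.

\bibitem{Ka} R. E. Kalman. When is a linear control system optimal? \emph{J. Basic Eng.}, 86:51--60, 1964.

\bibitem{Ku} Y. Kuramoto. \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

\bibitem{LY} A. Lytchak and A. Yaman. On H\"older continuous Riemannian and Finsler metrics. \emph{Trans. Amer. Math. Soc.}, 358:2917--2926, 2006.

\bibitem{Mu} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

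\end{thebibliography}
\end{document}
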